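\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cl}{\overline\Omega}

\title{\bf On the factors of the Poisson mixture\\ of the Riesz distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\textwidth}{0.4pt}

\noindent{\small {\bf Abstract.}
Let $\mu$ be the mixture, introduced by Hassairi and Louati, of the Riesz
distribution on $(r,r)$ symmetric matrices by independent Poisson variables
with means $\lambda_1,\dots,\lambda_r$. We assume that
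$\lambda_1,\dots,\lambda_{r-1}>0$ and study the convolution factors of $\mu$.
If $\lambda_r=0$, then $\mu$ has exactly $2^{r-1}$ factors up to translation,
and its decomposition into indecomposable distributions is unique. If
$\lambda_r>0$, we find all the factors of rank one and all the factorizations
whose two ranks have sum at most $r$. Allowing correlated Poisson variables, we
obtain indecomposable mixtures of rank $r-1$. Finally, an absolutely continuous
Riesz distribution on $(2,2)$ matrices with shape $(s_1,s_2)$ is shown to split
in only one way into two factors of rank one if and only if
$s_2\notin\{1,s_1,s_1+1\}$.

\medskip\noindent{\it Keywords:} Arithmetic of distributions, indecomposable
distribution, Riesz distribution, Poisson mixture, Bartlett decomposition.}

\noindent\rule{\textwidth}{0.4pt}

\section{Introduction}

A probability distribution $\alpha$ on a Euclidean space is a factor of a
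distribution $\mu$ if
$$\mu=\alpha*\beta$$
for some distribution $\beta$. A nondegenerate $\mu$ is indecomposable if this
forces $\alpha$ or $\beta$ to be a point mass. The complete list of factors is
known for few distributions. By the theorems of Cram\'er and Raikov, the
factors of a Gaussian or a Poisson distribution are, up to translation, again
Gaussian or Poisson. In general, a decomposition into indecomposable
distributions need not exist, and when it exists it need not be unique (see
Linnik and Ostrovskii [10]).

For random matrices, the subject begins with L\'evy [9], who proved that the
Wishart distribution with one degree of freedom is indecomposable in dimension
at least two. His theorem was extended by Shanbhag [12], [13], and it has
recently been used to show that certain data cannot be split into independent
parts (see Dharamshi \textit{et al.} [2]). It is also known which convolution
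powers of a Wishart distribution exist, both in the central case (see Faraut
and Kor\'anyi [3] or Peddada and Richards [11]) and in the noncentral case (see
Graczyk \textit{et al.} [5] and Letac and Massam [8]). The latter results
concern factors of a prescribed form. We know of no published list of all the
factors of a Wishart distribution, a Riesz distribution or a mixture of these,
of rank two or more.

Hassairi and Louati [7] introduced the mixture $\mu$ of the Riesz distributions
$$R(k+\rho,I_r),\qquad \rho=\Big(0,\frac12,\dots,\frac{r-1}2\Big),$$
where $k_1,\dots,k_r$ are independent Poisson variables with means
$\lambda_1,\dots,\lambda_r$, and they computed the variance function of its
natural exponential family. This distribution is built from Gaussian and
compound Poisson variables, so it is natural to ask whether it obeys a theorem
of Cram\'er--Raikov type. The Bartlett decomposition writes $\mu$ as a
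convolution of $r$ distributions of rank at most one. Can $\mu$ be decomposed
in any other way?

We suppose that $\lambda_1,\dots,\lambda_{r-1}>0$. We first prove that for
$\lambda_r=0$ the answer is no: the only factors are the $2^{r-1}$ partial
products of the Bartlett decomposition. No regularity or invariance is assumed
of the factors. For $\lambda_r>0$, the partial products give all the
factorizations in which the two ranks have sum at most $r$, a condition like
the one in Cochran's theorem. These results are proved for correlated Poisson
variables as well, and the factors are then read from the connected components
of the correlation graph. We next determine all the factors of rank one in the
independent case, with no condition on the other factor. When $\lambda_r>0$
there are further factorizations; we give an example but do not classify them.

The proofs use two features of this particular mixture. Since $k_i$ can
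vanish, $\mu$ charges the boundary of the cone, where L\'evy's proportionality
argument applies. Since $k_i$ takes no value in $]0,1[$, there is very little
mass near the boundary but off it. In the last section we examine, for $r=2$
and by a different method, what happens without mixing. Uniqueness of the
splitting into two factors of rank one then fails on exactly three lines of
parameters, and on one of them there are factors which are not mixtures of the
$R(s,I_2)$.

\section{Factorizations and Riesz mixtures}

This section fixes the vocabulary on factorizations and gives the triangular
model of the mixture.

\subsection{Factorizations on the cone}

Let $E$ be the space of $(r,r)$ real symmetric matrices, with
$\langle x,y\rangle=\operatorname{tr}(xy)$. We write $\Omega$ for the cone of
positive definite matrices, $\cl$ for its closure, $e_1,\dots,e_r$ for the
canonical basis of $\R^r$, and $u^*$ for the transpose of $u$. For a
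distribution $\alpha$ on $\cl$ we use the Laplace transform in the form
$$\ell_\alpha(\sigma)=\int e^{\langle I_r-\sigma,x\rangle}\alpha(dx),
\qquad\sigma\in\Omega .$$
It is finite and positive on $I_r+\cl$, and its values there determine
$\alpha$. Hence convolution on $\cl$ allows cancellation. The \emph{rank}
$\rk\alpha$ is the least $a$ such that $\alpha$ is carried by the matrices of
rank at most $a$.

A \emph{factorization} of $\mu$ will be an ordered pair $(\alpha,\beta)$ of
distributions on $\cl$ with $\alpha*\beta=\mu$. We call it \emph{direct} if
$$\rk\alpha+\rk\beta\le r .$$
The letters $A$ and $B$ always denote independent random matrices with
distributions $\alpha$ and $\beta$.

Every $\mu$ considered below is carried by $\cl$ and has $0$ in its support.
For such a $\mu$, requiring the factors to live on $\cl$ only removes
translations. Indeed, let $\mu=\alpha*\beta$ with $\alpha,\beta$ on $E$, and
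take $a_n$, $b_n$ in the two supports with $a_n+b_n\to0$. In the order defined
by $\cl$ we have $-b_1\le a_n\le a_1+(a_n+b_n)$, so $(a_n)$ has a limit point
$a$. Then $a$ and $-a$ belong to the supports of $\alpha$ and $\beta$, so that
$A-a$ and $B+a$ are in $\cl$ almost surely.

Exponential tilting commutes with convolution and preserves ranks. Our results
therefore pass from $\mu$ to every member of the natural exponential family
which it generates.

\subsection{The triangular model}

Let $P_j(x)$ be the upper left $(j,j)$ block of $x$ and $\Delta_j(x)$ its
determinant. Let $\Delta_j^*(x)$ be the determinant of the lower right $(j,j)$
block, and set $\Delta_0=\Delta_0^*=1$. For $\sigma\in\Omega$ and $s\in\R^r$,
put
$$z_i=\frac{\Delta^*_{r-i}(\sigma)}{\Delta^*_{r-i+1}(\sigma)},\qquad
z^s=z_1^{s_1}\cdots z_r^{s_r}.$$
Diagonal matrices $\sigma$ already give all $z\in\,]0,\infty[^r$. The Riesz
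distribution $R(s,I_r)$, when it exists, is the distribution with transform
$z^s$ (see Hassairi and Lajmi [6]).

Let $g_{ji}$, $1\le i<j\le r$, be independent $N(0,\frac12)$ variables, and let
$\xi=(\xi_1,\dots,\xi_r)$ be a random vector of $[0,\infty[^r$ independent of
them. Define
$$T_i=\sqrt{\xi_i}\,e_i+\sum_{j>i}g_{ji}e_j .$$
Completing the square in the Gaussian integral gives
\begin{equation}\label{col}
\EE\big(e^{\langle I_r-\sigma,T_iT_i^*\rangle}\mid\xi\big)
=(z_{i+1}\cdots z_r)^{1/2}\,e^{(1-1/z_i)\xi_i}.
\end{equation}

Now let $k$ have a distribution $\nu$ on $\N^r$. Given $k$, let the $\xi_i$ be
independent standard gamma variables with shapes $k_i$, where $\xi_i=0$ if
$k_i=0$. The pair $(k,\xi)$ is taken independent of the $g_{ji}$. For
$J\subset\{1,\dots,r\}$, let $\mu_J$ be the distribution of
$\sum_{i\in J}T_iT_i^*$. By (\ref{col}),
\begin{equation}\label{muJ}
\ell_{\mu_J}(\sigma)=\EE\prod_{i\in J}z_i^{k_i}(z_{i+1}\cdots z_r)^{1/2}.
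\end{equation}
In particular $\mu=\mu_{\{1,\dots,r\}}$ has transform $\EE z^{k+\rho}$, so it
is the mixture of $R(k+\rho,I_r)$ with respect to $\nu$. This is the
decomposition of Bartlett [1] (for Riesz distributions, see Graczyk and Ishi
[4]). If $k_J=(k_i)_{i\in J}$ and $k_{J^c}$ are independent, then
$(\mu_J,\mu_{J^c})$ is a direct factorization of $\mu$.

For $X=\sum_{i=1}^rT_iT_i^*$ we have $\Delta_j(X)=\xi_1\cdots\xi_j$. Thus
$\mu(\partial\Omega)=\PP(k_1\cdots k_r=0)$. This is positive in the Poisson
case, where the Bessel density of [7] describes only the absolutely continuous
part of $\mu$. On the other hand, $\Gamma(m-\frac12)/\Gamma(m)\le\sqrt\pi$ for
all integers $m\ge1$, and so
\begin{equation}\label{neg}
\EE\big(\Delta_j(X)^{-1/2};\ \Delta_j(X)>0\big)\le\pi^{j/2},\qquad 1\le j\le r .
\end{equation}

For $x\in\cl$ with $x_{11}>0$, we set
$$y(x)=\frac{xe_1}{\sqrt{x_{11}}},\qquad x'=x-y(x)y(x)^* .$$
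The matrix $x'$ is in $\cl$, its first row is zero, and its rank is one less
than that of $x$. In the triangular model, on the event $\{X_{11}>0\}$,
\begin{equation}\label{first}
y(X)=T_1,\qquad X'=\sum_{i\ge2}T_iT_i^* .
\end{equation}

\section{The factors of the mixture}

Throughout this section, $\mu$ is the mixture with respect to a distribution
$\nu$ on $\N^r$. We begin with a property shared by all its factorizations.
The first paragraph of the proof adapts the idea of L\'evy [9].

\begin{prop}\label{key}
Let $r\ge2$ and $\PP(k_1>0,\,k_2=0)>0$. Let $(\alpha,\beta)$ be a
factorization of $\mu$. After exchanging $A$ and $B$ if necessary, the event
$$S_A=\{A_{11}>0,\ \Delta_2(A)=0\}$$
has positive probability, and the following hold.

\noindent i) Given $S_A$, the coordinates $y_2(A),\dots,y_r(A)$ are
independent $N(0,\frac12)$ variables, independent of $(A_{11},A')$, and
$A_{11}$ is distributed as $\xi_1$ given $\{\xi_1>0,\,\xi_2=0\}$.

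\noindent ii) Almost surely on $S_A\cap\{B_{11}>0\}$, the matrix $A'+B$ is
positive definite.
\end{prop}

\begin{proof}
Let $X=A+B$ and $S=\{X_{11}>0,\ \Delta_2(X)=0\}$. In the triangular model $S$
is the event $\{\xi_1>0,\,\xi_2=0\}$. Hence $\PP(S)>0$, and given $S$ the slope
$X_{21}/X_{11}=g_{21}/\sqrt{\xi_1}$ has no atom. On the event
$$S\cap\{P_2(A)\ne0,\ P_2(B)\ne0\},$$
both blocks are positive multiples of the rank one matrix $P_2(X)$, so
$$A_{21}/A_{11}=B_{21}/B_{11}=X_{21}/X_{11}.$$
By independence, this common value lies almost surely in the countable set of
those $d$ for which $\PP(B_{11}>0,\,B_{21}=dB_{11})>0$. The event is therefore
null. So one of the two blocks vanishes with positive probability, and we
choose the names so that it is $P_2(B)$. Since $X_{22}>0$ almost surely,
independence gives $P_2(A)\neq0$ almost surely. Up to a null set,
\begin{equation}\label{prod}
S=S_A\cap\{P_2(B)=0\}.
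\end{equation}
In particular $\PP(S_A)>0$.

i) On the event (\ref{prod}) the first row of $B$ is zero, so that $y(X)=y(A)$
and $X'=A'+B$. Put $\tilde y=(y_2,\dots,y_r)$ and $g=(g_{21},\dots,g_{r1})$.
For bounded Borel functions $\phi,\psi$ and $h\in\cl$, we obtain from
(\ref{prod}) and (\ref{first})
\begin{multline*}
\EE\big(\phi(\tilde y(A))\psi(A_{11})e^{-\langle h,A'\rangle}\mid S_A\big)\;
\EE\big(e^{-\langle h,B\rangle}\mid P_2(B)=0\big)\\
=\EE\phi(g)\;\EE\big(\psi(X_{11})e^{-\langle h,X'\rangle}\mid S\big).
\end{multline*}
Comparison with the same identity for $\phi=1$ gives
$$\EE\big(\phi(\tilde y(A))\psi(A_{11})e^{-\langle h,A'\rangle}\mid S_A\big)
=\EE\phi(g)\;\EE\big(\psi(A_{11})e^{-\langle h,A'\rangle}\mid S_A\big),$$
which proves the first assertion. The second is the case $\phi=1$, $h=0$ of
the former identity.

ii) We may suppose that $\PP(B_{11}>0)>0$, and we work conditionally on
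$S_A\cap\{B_{11}>0\}$. Put $y=y(A)$ and $W=A'+B$, so that
$$X=yy^*+W,\qquad W\in\cl,\qquad W_{11}>0 .$$
By i), the variables $y_2,\dots,y_r$ are independent, Gaussian, and independent
of $(y_1,W)$. Suppose that $W$ is singular with positive probability. Then, for
some $j\ge2$, the event $\{\Delta_{j-1}(W)>0,\ \Delta_j(W)=0\}$ has positive
probability. On this event the adjugate of $P_j(W)$ is $\Delta_{j-1}(W)vv^*$,
where $v=(v_1,\dots,v_{j-1},1)$ spans the kernel of $P_j(W)$. Therefore
$$\Delta_j(X)=\Delta_{j-1}(W)\Big(y_j+\sum_{i<j}v_iy_i\Big)^2 .$$
Given $W,y_1,\dots,y_{j-1}$, this is almost surely positive, and its power
$-\frac12$ has infinite expectation, because $\EE|y_j+d|^{-1}=\infty$ for every
real $d$. This contradicts (\ref{neg}).
\end{proof}

The next proposition lowers the dimension. Matrices with zero first row are
regarded as $(r-1,r-1)$ matrices indexed by $2,\dots,r$.

\begin{prop}\label{peel}
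Let $r\ge2$ and $\PP(k_1>0)>0$. Let $(\alpha,\beta)$ be a factorization of
$\mu$ such that $B_{11}=0$ almost surely. Denote by $\alpha'$ the distribution
of $A'$ given $A_{11}>0$, and by $\nu'$ that of $(k_2,\dots,k_r)$ given
$k_1>0$. Then $(\alpha',\beta)$ is a factorization of the mixture $\mu'$ of
size $r-1$ with respect to $\nu'$, and $\rk\alpha'\le\rk\alpha-1$.
\end{prop}

\begin{proof}
The first row of $B$ is zero. Hence $\{X_{11}>0\}=\{A_{11}>0\}$, and $X'=A'+B$
on this event. Conditioning on it changes neither the independence of $A$ and
$B$ nor the distribution of $B$. By (\ref{first}), it gives $X'$ the
distribution $\mu'$. Finally, the rank of $A'$ is one less than that of $A$.
\end{proof}

\subsection{Direct factorizations and uniqueness}

We use the general multivariate Poisson distribution of Teicher [14]. For the
nonempty sets $U\subset\{1,\dots,r\}$, let $N_U$ be independent Poisson
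variables with means $\lambda_U\ge0$, and put
\begin{equation}\label{poi}
k_i=\sum_{U\ni i}N_U .
\end{equation}
We write $\lambda_i$ for $\lambda_{\{i\}}$. The mixture of [7] is the case
where $\lambda_U=0$ whenever $|U|\ge2$.

Let $n=r-1$ if $k_r=0$ almost surely, and $n=r$ otherwise. Join two indices
$i,j\le n$ when $k_i$ and $k_j$ are correlated, that is, when $\lambda_U>0$ for
some $U$ containing both. Let $C_1,\dots,C_m$ be the connected components of
this graph on $\{1,\dots,n\}$.

\begin{theorem}\label{main}
Let $\mu$ be the mixture with respect to (\ref{poi}), and suppose that
$\lambda_1,\dots,\lambda_{r-1}>0$.

\noindent i) The mixture $\mu$ has exactly $2^m$ direct factorizations. They
are the pairs $(\mu_J,\mu_{J^c})$, where $J$ is a union of components.

\noindent ii) If $k_r=0$ almost surely, then $\mu$ has no other factorization.
In this case $\mu_{C_1},\dots,\mu_{C_m}$ are indecomposable, and
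$$\mu=\mu_{C_1}*\cdots*\mu_{C_m}$$
is, up to order, the only decomposition of $\mu$ into indecomposable
distributions on $\cl$.
\end{theorem}

For independent $k_i$ and $\lambda_r=0$, there are thus exactly $2^{r-1}$
factors. If instead $r\ge3$, $k_r=0$, and one adds to $k_1,\dots,k_{r-1}$ a
common Poisson term, however small its positive mean, then $\mu$ is an
indecomposable distribution of rank $r-1$. This happens although the mixing
distribution is infinitely divisible.

The conditioning in Proposition \ref{peel} takes us out of the Poisson class.
We therefore prove first a statement about all mixing distributions on $\N^r$
which satisfy
\begin{equation}\label{C}
\PP(k_1>0,\dots,k_{j-1}>0,\ k_j=0)>0\qquad\text{for } 2\le j\le r .
\end{equation}
Under (\ref{C}), the event $G=\{k_1>0,\dots,k_{r-1}>0\}$ has positive
probability. Let $\mathcal D(\nu)$ be the set of all factorizations of $\mu$ if
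$k_r=0$ almost surely, and the set of its direct factorizations otherwise.

\begin{theorem}\label{general}
Suppose that $\nu$ satisfies (\ref{C}). There is an injective map
$(\alpha,\beta)\mapsto J$ from $\mathcal D(\nu)$ to the set of subsets of
$\{1,\dots,r\}$ such that:

\noindent i) $k_J$ and $k_{J^c}$ are independent given $G$;

\noindent ii) if $k_J$ and $k_{J^c}$ are independent, then $\alpha=\mu_J$ and
$\beta=\mu_{J^c}$.
\end{theorem}

\begin{proof}
Let $X=A+B$. We construct, by induction on $r$, an injective map satisfying
ii) and the following property.
\begin{itemize}
\item[i$'$)] Up to a null set, $\{\Delta_{r-1}(X)>0\}$ is the intersection of
an event depending on $A$ and an event depending on $B$. On it, the ratio
$\Delta_i(X)/\Delta_{i-1}(X)$ is almost surely a function of $A$ for $i\in J$,
and a function of $B$ for $i\notin J$.
\end{itemize}
Property i$'$) shows that $\xi_J$ and $\xi_{J^c}$ are independent given $G$.
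This implies i), because
$$\EE\Big(\prod_{i=1}^re^{(1-1/z_i)\xi_i}\Bigm| G\Big)=\EE(z^k\mid G),
\qquad z\in\,]0,1]^r .$$

If $r=1$, one of $A$ and $B$ is almost surely zero. We take $J=\emptyset$ if
$\alpha=\delta_0$ and $J=\{1\}$ otherwise, and all the properties hold.

Let $r\ge2$. We claim that one of $A_{11}$ and $B_{11}$ is almost surely zero.
To see this, name the matrices as in Proposition \ref{key}. If the
factorization is direct, then on $S_A$ the rank of $A'+B$ is at most
$\rk\alpha-1+\rk\beta<r$. If $k_r=0$ almost surely, then $X$ is singular, and
so is $A'+B$, which lies between $0$ and $X$. In both cases Proposition
\ref{key} ii) gives $\PP(S_A)\PP(B_{11}>0)=0$, which proves the claim. Since
$\PP(k_1>0)>0$, only one of the two entries is almost surely zero.

We return to the given order of the factors. Suppose that $B_{11}=0$. The
distribution $\nu'$ of Proposition \ref{peel} satisfies (\ref{C}), and
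$(\alpha',\beta)\in\mathcal D(\nu')$. Let $J'\subset\{2,\dots,r\}$ be the set
attached to $(\alpha',\beta)$, and put $J=\{1\}\cup J'$. If instead $A_{11}=0$,
let $J\subset\{2,\dots,r\}$ be the set attached to $(\alpha,\beta')$. The two
cases are distinguished by whether $1\in J$. They are treated in the same way,
so we consider the first.

The set $J$ determines $J'$, hence $\beta$ by induction, hence $\alpha$ by
cancellation. So the map is injective.

On $\{A_{11}>0\}$ we have $\Delta_i(X)=A_{11}\Delta_{i-1}(A'+B)$, the last
minor being taken in size $r-1$. Outside this event $\Delta_{r-1}(X)=0$. Thus
i$'$) follows from the same property of $(\alpha',\beta)$.

Finally, suppose that $k_J$ and $k_{J^c}$ are independent. As $1\in J$,
conditioning on $k_1>0$ leaves $k_{J'}$ and $k_{J^c}$ independent and does not
change the distribution of $k_{J^c}$. By induction,
$\beta=\mu'_{J^c}=\mu_{J^c}$. Since $\mu=\mu_J*\mu_{J^c}$, cancellation gives
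$\alpha=\mu_J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
With positive probability, $N_{\{i\}}=1$ for all $i<j$ and every other $N_U$ is
zero. So (\ref{C}) holds. Let $(\alpha,\beta)\in\mathcal D(\nu)$, and let $J$
be given by Theorem \ref{general}. For $u,v>0$, put
$$f(u,v)=\EE\Big(\prod_{i\in J}u^{k_i}\prod_{i\notin J}v^{k_i};\ G\Big).$$
Let $\PP_{u,v}$ be the probability under which the $N_U$ are independent
Poisson variables with means $\lambda_Uu^{|U\cap J|}v^{|U\setminus J|}$. Then
$$\log f(u,v)=\sum_U\lambda_U\big(u^{|U\cap J|}v^{|U\setminus J|}-1\big)
+\log\PP_{u,v}(G),$$
and
$$\PP_{u,v}(G)\ge\prod_{i<r}\big(1-e^{-\lambda_i\min(u,v)}\big)\longrightarrow1
\qquad(u,v\to\infty).$$
By Theorem \ref{general} i), we have $f(2u,2u)f(u,u)=f(2u,u)f(u,2u)$. Taking
logarithms, we obtain
$$\sum_U\lambda_Uu^{|U|}\big(2^{|U\cap J|}-1\big)\big(2^{|U\setminus J|}-1\big)
\longrightarrow0\qquad(u\to\infty).$$
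All the terms are nonnegative. Hence no $U$ with $\lambda_U>0$ meets both $J$
and $J^c$. So $k_J$ and $k_{J^c}$ are independent, and
$(\alpha,\beta)=(\mu_J,\mu_{J^c})$. When $n=r-1$ we have $T_r=0$, and we may
remove $r$ from $J$. Thus $J$ is a union of components.

Conversely, every union of components $J$ gives a direct factorization. By
(\ref{muJ}),
\begin{equation}\label{logl}
\log\ell_{\mu_J}=\sum_{U\subset J}\lambda_U\Big(\prod_{i\in U}z_i-1\Big)
+\frac12\sum_{i\in J}\log(z_{i+1}\cdots z_r).
\end{equation}
The first sum is a polynomial which involves exactly the variables $z_i$,
$i\in J$. So the $2^m$ factorizations are distinct. This proves i) and the
first assertion of ii).

Suppose that $k_r=0$ almost surely, and that a convolution of distributions on
$\cl$ equals $\mu_J$, with $J$ a union of components. Each of these
distributions is a factor of $\mu$, hence is equal to $\mu_K$ for some union of
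components $K$. Comparing the polynomials in (\ref{logl}), we see that these
sets $K$ are disjoint and have union $J$. For $J=C_j$ this gives the
indecomposability, and for $J=\{1,\dots,n\}$ it gives the uniqueness.
\end{proof}

\subsection{The factors of rank one}

We now return to the mixture of [7] and drop the condition on the sum of the
ranks. The distribution $\mu_{\{r\}}$ is a compound Poisson distribution on the
half-line $\R^+e_re_r^*$. When $\lambda_r>0$ it has infinitely many factors,
all carried by this half-line.

\begin{theorem}\label{rankone}
Let $k_1,\dots,k_r$ be independent Poisson variables with means
$\lambda_1,\dots,\lambda_{r-1}>0$ and $\lambda_r\ge0$. The factors of $\mu$ of
rank at most one are $\mu_{\{1\}},\dots,\mu_{\{r-1\}}$ and the factors of
$\mu_{\{r\}}$.
\end{theorem}

\begin{proof}
These distributions are factors of rank at most one. We prove the converse by
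induction, the case $r=1$ being trivial. Let $r\ge2$, and consider a
factorization, named as in Proposition \ref{key}, in which one factor has rank
at most one. We first show that $B_{11}=0$ almost surely.

Suppose that $\rk\beta\le1$. On $S_A$ we have $P_2(A')=0$, and so
$\Delta_2(A'+B)=\Delta_2(B)=0$. Proposition \ref{key} ii) gives $B_{11}=0$.

Suppose that $\rk\alpha\le1$. Then $S_A=\{A_{11}>0\}$ almost surely. By
Proposition \ref{key} i), the distributions of $A_{11}$ and $\xi_1$ are
proportional on $]0,\infty[$. Since
$\EE e^{(1-t)\xi_1}=e^{\lambda_1/t-\lambda_1}$, there are constants $a>0$ and
$b$ such that, for all $t>0$,
$$\EE e^{(1-t)A_{11}}=ae^{\lambda_1/t}+b,\qquad
\EE e^{(1-t)B_{11}}=\frac{e^{-\lambda_1}}{a+be^{-\lambda_1/t}} .$$
The derivative of the last quotient tends to $0$ as $t\to0$. For $t<1$, its
absolute value is $\EE(B_{11}e^{(1-t)B_{11}})\ge\EE B_{11}$. Hence $B_{11}=0$
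again.

Proposition \ref{peel} now gives $\alpha'*\beta=\mu_{\{2,\dots,r\}}$, and
cancellation gives $\alpha=\mu_{\{1\}}*\alpha'$. If $\rk\alpha\le1$, then
$\alpha'=\delta_0$ and $\alpha=\mu_{\{1\}}$. If $\rk\beta\le1$, the induction
hypothesis applies to $\beta$.
\end{proof}

\begin{cor}
Under the hypotheses of Theorem \ref{rankone}, let $Y_1,\dots,Y_N$ be
independent random vectors such that $\sum_jY_jY_j^*$ has distribution $\mu$.
After renumbering, $Y_iY_i^*$ has distribution $\mu_{\{i\}}$ for $i<r$, and the
remaining vectors are multiples of $e_r$.
\end{cor}

\begin{proof}
Theorem \ref{rankone} applies to each summand. The transform of a factor of
$\mu_{\{r\}}$ depends only on $z_r$. By (\ref{logl}), each $\mu_{\{i\}}$ with
$i<r$ must therefore occur exactly once.
\end{proof}

One might hope that, for $\lambda_r>0$, all factorizations are obtained by
distributing $\mu_{\{1\}},\dots,\mu_{\{r-1\}}$ between the two factors and
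splitting $\mu_{\{r\}}$. This is false, already for $r=2$.

\begin{prop}
Let $r=2$, and let $k_1,k_2$ be independent Poisson variables with means
$\lambda_1,\lambda_2>0$. Then $\mu$ has a factorization in which neither
$A_{11}$ nor $B_{11}$ is almost surely zero.
\end{prop}

\begin{proof}
Put $t_i=1/z_i$, $c=\lambda_2/2$ and $\phi=(t_1+c)^{-1}(t_2+c)^{-3/2}$. We show
that, for small $\varepsilon>0$, the functions
$$F_1=\frac{t_2^{-1/2}e^{\lambda_1/t_1+c/t_2}}{1+\varepsilon\phi},\qquad
F_2=e^{c/t_2}(1+\varepsilon\phi)$$
are proportional to transforms of distributions on $\cl$. This suffices, since
$F_1F_2$ is proportional to $\ell_\mu$ and both functions depend on
$\sigma_{11}$. By (\ref{col}), if $M(t_1,t_2)$ is the ordinary Laplace
transform of a nonzero positive measure on $[0,\infty[^2$, finite for
$t_1,t_2>0$, then $t_2^{-1/2}M$ is proportional to the transform of a
distribution on $\cl$.

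The first term of $F_2$ corresponds to a compound Poisson distribution on
$\R^+e_2e_2^*$. The second is of the form $t_2^{-1/2}M$, because
$$t_2^{1/2}e^{c/t_2}\phi=\frac1{(t_1+c)(t_2+c)}
\exp\int_0^\infty e^{-t_2x}\Big(c-\frac{1-e^{-cx}}{2x}\Big)dx$$
and the integrand is positive.

For $\lambda>0$, the function $e^{\lambda/t}$ is the Laplace transform of a
measure $m_\lambda=\delta_0+w(x)dx$, with $w$ increasing and $w(0)=\lambda$.
So $m_\lambda*\eta$ is bounded by a multiple of $m_\lambda$ whenever $\eta$ is
a finite positive measure on $[0,\infty[$ with bounded density. Now $\phi$ is
the Laplace transform of a product of two such measures $\eta$. Hence, for
small $\varepsilon$, the function
$(1-\varepsilon\phi)e^{\lambda_1/t_1+c/t_2}$ is the Laplace transform of a
positive measure. So is
$(1-\varepsilon^2\phi^2)^{-1}=\sum_{j\ge0}(\varepsilon\phi)^{2j}$, and the
product of the two is $t_2^{1/2}F_1$.
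\end{proof}

\section{The Riesz distribution without mixing}

An absolutely continuous Riesz distribution does not charge the boundary, so
Proposition \ref{key} is of no use for it. We treat the case $r=2$, where
$$z^s=(\det\sigma)^{-s_1}\sigma_{22}^{\,s_1-s_2}.$$
Write $R(s_1,s_2)$ for $R(s,I_2)$. For $s_1>0$ and $s_2>\frac12$, formula
(\ref{col}) gives the Bartlett decomposition into two factors of rank one:
\begin{equation}\label{bart}
R(s_1,s_2)=R(s_1,\tfrac12)*R(0,s_2-\tfrac12).
\end{equation}

\begin{theorem}\label{riesz}
Let $s_1>0$ and $s_2>\frac12$. Up to order, (\ref{bart}) is the only
factorization of $R(s_1,s_2)$ into two factors of rank one if and only if
$$s_2\notin\{1,\ s_1,\ s_1+1\}.$$
\end{theorem}

\begin{proof}
Put $p=s_1$, $q=s_2-s_1$, $Q=\det\sigma$ and $\ell=Q^{-p}\sigma_{22}^{-q}$.

\medskip\noindent\emph{The exceptional values.} If $s_2=1$, then
$R(s_1,1)=R(a,\frac12)*R(s_1-a,\frac12)$ for $0<a<s_1$. If $q=0$, the
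distribution is invariant under rotations, and we may rotate (\ref{bart}).

Let $q=1$. Take $Y=(Y_1,Y_2)$ with density proportional to
$y_1^{p-1}y_2^{p}e^{-y_1^2-y_2^2}$ on $]0,\infty[^2$, and put
$c=\sigma_{12}/\sqrt{\sigma_{11}\sigma_{22}}$. The transform of $YY^*$ is
proportional to
$$\sigma_{11}^{-p/2}\sigma_{22}^{-(p+1)/2}\sum_{j\ge0}\frac{(-2c)^j}{j!}\,
\Gamma\Big(\frac{p+j}2\Big)\Gamma\Big(\frac{p+j+1}2\Big).$$
By the duplication formula, the series is proportional to $(1+c)^{-p}$. Let $Z$
be an independent copy of $(Y_1,-Y_2)$. The transforms of $YY^*$ and $ZZ^*$ are
then
\begin{equation}\label{exotic}
\sigma_{22}^{-1/2}\big(\sqrt{\sigma_{11}\sigma_{22}}\pm\sigma_{12}\big)^{-p},
\end{equation}
and their product is $\ell$.

\medskip\noindent\emph{Two differential equations.} From now on $s_2\ne1$ and
$q\notin\{0,1\}$. Let $(\alpha,\beta)$ be a factorization with both ranks equal
to one. Since $\ell_\alpha\ell_\beta=\ell$, both transforms are finite and
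analytic on $\Omega$.

Let $\hat x$ be the adjugate of $x\in E$. The map $x\mapsto\hat x$ is linear
and self-adjoint, and $\det(x\pm y)=\det x+\det y\pm\langle\hat x,y\rangle$.
The operator $\square u=\dv\widehat{\nabla u}$ multiplies
$e^{-\langle\sigma,x\rangle}$ by $2\det x$. Hence
$\square\ell_\alpha=\square\ell_\beta=0$. Direct differentiation gives, for
$a\in\R^2$,
\begin{equation}\label{box}
\square z^a=2a_1\big(a_2-\tfrac12\big)z^a/Q,\qquad
\det(\nabla\log z^a)=a_1a_2/Q .
\end{equation}
Put $M_\alpha=\nabla\log\ell_\alpha$ and $M_\beta=\nabla\log\ell_\beta$. The
product rule gives $\square\ell=2\ell\langle\hat M_\alpha,M_\beta\rangle$, so
that
$$\langle\hat M_\alpha,M_\beta\rangle=s_1(s_2-\tfrac12)/Q,\qquad
\det(M_\alpha+M_\beta)=s_1s_2/Q .$$
Let $h=\log(\ell_\alpha/\ell_\beta)$, $H=\nabla h=M_\alpha-M_\beta$ and
$\kappa=s_1(1-s_2)\ne0$. We obtain
\begin{equation}\label{pde}
Q\det H=\kappa,\qquad
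\dv(\ell\hat H)=\ell_\beta\square\ell_\alpha-\ell_\alpha\square\ell_\beta=0 .
\end{equation}

\medskip\noindent\emph{The characteristics.} Consider the vector field
$V=Q\hat H=\kappa H^{-1}$ on $\Omega$, and its flow $\Phi_\tau$. By the second
equation in (\ref{pde}), the flow preserves the measure $\ell Q^{-1}d\sigma$.
Differentiating the first equation and using the symmetry of the Hessian $h''$,
we get $h''(H^{-1})=-\sigma^{-1}$. Along a trajectory we thus have
$$\dot\sigma=\kappa H^{-1},\qquad \dot H=-\kappa\sigma^{-1}.$$
So $\sigma H$ is constant along the trajectory, and so is
$C=\kappa(\sigma H)^{-1}$. Moreover $V=C\sigma$.

Diagonalize $\sigma$ and $V(\sigma)$ simultaneously:
$$\sigma=v_1v_1^*+v_2v_2^*,\qquad V=\gamma_1v_1v_1^*+\gamma_2v_2v_2^* .$$
Then $Cv_i=\gamma_iv_i$, $\gamma_1\gamma_2=\kappa$, and
$$\Phi_\tau(\sigma)=e^{\tau C}\sigma
=e^{\gamma_1\tau}v_1v_1^*+e^{\gamma_2\tau}v_2v_2^* .$$
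This stays in $\Omega$, so the flow is defined for all real $\tau$.

Near a point where $\gamma_1\ne\gamma_2$, the $\gamma_i$ and $v_i$ can be
chosen smooth. Write $dv_i=\omega_{i1}v_1+\omega_{i2}v_2$. In the basis
$v_1v_1^*$, $v_2v_2^*$, $v_1v_2^*+v_2v_1^*$, the components of $d\Phi_\tau$ are
$$e^{\gamma_1\tau}(\tau\,d\gamma_1+2\omega_{11}),\qquad
e^{\gamma_2\tau}(\tau\,d\gamma_2+2\omega_{22}),\qquad
e^{\gamma_1\tau}\omega_{12}+e^{\gamma_2\tau}\omega_{21}.$$
The Jacobian of $\Phi_\tau$ at this point is therefore
$e^{(\gamma_1+\gamma_2)\tau}(\Pi_1(\tau)e^{\gamma_1\tau}
+\Pi_2(\tau)e^{\gamma_2\tau})$, where $\Pi_1,\Pi_2$ are polynomials. The
invariance of $Q^{-p-1}\sigma_{22}^{-q}d\sigma$ now reads
\begin{equation}\label{jac}
\Pi_1(\tau)e^{\gamma_1\tau}+\Pi_2(\tau)e^{\gamma_2\tau}
=e^{p(\gamma_1+\gamma_2)\tau}
\big(w_1e^{\gamma_1\tau}+w_2e^{\gamma_2\tau}\big)^q,\qquad\tau\in\R,
\end{equation}
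where $w_i=(e_2^*v_i)^2/\sigma_{22}$, so that $w_1+w_2=1$.

Suppose that $w_1w_2>0$. The sum in parentheses has simple complex zeros, and
by (\ref{jac}) its $q$th power extends to an entire function. So $q$ is a
nonnegative integer. The right side is then a combination of $q+1$ distinct
exponentials with positive coefficients, which forces $q\le1$. This has been
excluded. We may therefore number the vectors so that $w_1=0$. Then
$Ce_1=\gamma_1e_1$, and (\ref{jac}) gives
$s_1\gamma_1+s_2\gamma_2\in\{\gamma_1,\gamma_2\}$.

\medskip\noindent\emph{Conclusion.} Where $\gamma_1=\gamma_2$, the matrix $C$
is scalar. Thus, at every point of $\Omega$, $C$ is upper triangular, and its
diagonal $(\gamma_1,\gamma_2)$ lies on the hyperbola $\gamma_1\gamma_2=\kappa$
and on one of the three lines
$$\gamma_1=\gamma_2,\qquad (s_1-1)\gamma_1+s_2\gamma_2=0,\qquad
s_1\gamma_1+(s_2-1)\gamma_2=0 .$$
This leaves finitely many values, so the diagonal is constant by continuity.
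The matrix $\sigma H=\kappa C^{-1}$ is upper triangular with diagonal
$(\gamma_2,\gamma_1)$. Since $H$ is symmetric, it follows that
$$H=\gamma_2\sigma^{-1}+(\gamma_1-\gamma_2)e_2e_2^*/\sigma_{22},
\qquad e^h=Q^{\gamma_2}\sigma_{22}^{\gamma_1-\gamma_2}.$$
Therefore $\ell_\alpha=z^a$ and $\ell_\beta=z^b$, with $a+b=s$. By
(\ref{box}),
$$a_1(a_2-\tfrac12)=b_1(b_2-\tfrac12)=0 .$$
As $s_1>0$, we may suppose that $a_1\ne0$, so that $a_2=\frac12$. As
$s_2\neq1$, we have $b_2\ne\frac12$, and so $b_1=0$. This is (\ref{bart}).
\end{proof}

The factors (\ref{exotic}) are carried by $\{x_{12}>0\}$ and $\{x_{12}<0\}$,
whereas every $R(s,I_2)$ is invariant under $x_{12}\mapsto-x_{12}$. So they are
not mixtures of the $R(s,I_2)$. A Riesz distribution can thus have direct
factors outside the class of these mixtures, which Theorem \ref{main} rules out
for the Poisson mixtures with $\lambda_1,\dots,\lambda_{r-1}>0$.

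\bigskip
\centerline{\large\bf References}
\medskip
\begingroup\parindent=0pt\parskip=4pt

[1] Bartlett, M.S. On the theory of statistical regression. Proc. Roy. Soc.
Edinburgh 53 (1933), 260--283.

[2] Dharamshi, A., Neufeld, A., Gao, L.L., Bien, J., Witten, D. Decomposing
Gaussians with unknown covariance. arXiv:2409.11497 (2024).

[3] Faraut, J., Kor\'anyi, A. Analysis on Symmetric Cones. Oxford University
Press (1994).

[4] Graczyk, P., Ishi, H. Riesz measures and Wishart laws associated to
quadratic maps. J. Math. Soc. Japan 66 (2014), 317--348.

[5] Graczyk, P., Ma{\l}ecki, J., Mayerhofer, E. A characterization of Wishart
processes and Wishart distributions. Stochastic Process. Appl. 128 (2018),
1386--1404.

[6] Hassairi, A., Lajmi, S. Riesz exponential families on symmetric cones.
J. Theoret. Probab. 14 (2001), 927--948.

[7] Hassairi, A., Louati, M. Mixture of the Riesz distribution with respect to
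the multivariate Poisson. arXiv:0901.1390 (2009).

[8] Letac, G., Massam, H. The Laplace transform
$(\det s)^{-p}\exp\operatorname{tr}(s^{-1}w)$ and the existence of non-central
Wishart distributions. J. Multivariate Anal. 163 (2018), 96--110.

[9] L\'evy, P. The arithmetical character of the Wishart distribution. Proc.
Cambridge Philos. Soc. 44 (1948), 295--297.

[10] Linnik, Yu.V., Ostrovskii, I.V. Decomposition of Random Variables and
Vectors. American Mathematical Society (1977).

[11] Peddada, S.D., Richards, D.St.P. Proof of a conjecture of M.L. Eaton on
the characteristic function of the Wishart distribution. Ann. Probab. 19
(1991), 868--874.

[12] Shanbhag, D.N. An extension of L\'evy's result concerning
indecomposability of the Wishart distribution. Proc. Cambridge Philos. Soc. 75
(1974), 109--113.

[13] Shanbhag, D.N. The Davidson--Kendall problem and related results on the
structure of the Wishart distribution. Austral. J. Statist. 30A (1988),
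272--280.

[14] Teicher, H. On the multivariate Poisson distribution. Skand.
Aktuarietidskr. 37 (1954), 1--9.

\endgroup
\end{document}
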